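\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newproof{proof}{Proof}

\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\wA}{\widehat{A}}
\newcommand{\op}{{[\perp]}}

\begin{document}

\begin{frontmatter}
\title{The Eigenvalue Shift Technique for Arbitrary Jordan Structures and Its Sign Characteristic Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

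\begin{abstract}
Brauer's theorem moves one eigenvalue of a matrix and leaves the others in place. Chiang and Lin extended it to an eigenvalue with a single Jordan block, using half of the left and half of the right Jordan chain. We treat an eigenvalue with any Jordan structure and determine exactly which Jordan forms the shifted matrix can have. We then solve the same problem for shifts that preserve selfadjointness in an indefinite inner product, which includes the complex Hamiltonian case. Here the attainable Jordan forms and sign characteristics are described by a signed rule of Littlewood--Richardson type. When the retained chains span half of the new root subspace and the new blocks have even sizes, the rule reduces to the nonvanishing of one ordinary Littlewood--Richardson coefficient.
\end{abstract}
\end{frontmatter}

\section{Introduction}

A matrix computation is often slowed down by a few eigenvalues whose positions are known in advance. The shift technique moves them by an update of low rank and retains the invariant subspace that is being computed. A standard application is the algebraic Riccati equation in the critical case, where the offending eigenvalue is defective~\cite{GIM}. The technique goes back to the following result~\cite{Brauer}.

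\begin{Theorem}{\bf (Brauer).}
If $Av=\lambda_0v$ and $r^*v=1$, then the spectrum of $A+(\lambda_1-\lambda_0)vr^*$ arises from that of $A$ by exchanging one copy of $\lambda_0$ for $\lambda_1$.
\end{Theorem}

Rado~\cite{Perfect} replaced $v$ by several eigenvectors, and Bini and Meini~\cite{BM} gave right, left and double shifts for invariant pairs of matrix functions. Jordan chains after an update of rank one are studied in~\cite{BCU,Zhang}, and structure-preserving updates in~\cite{GA,Salt}.

Our starting point is the work of Chiang and Lin~\cite{CL}. For an eigenvalue with one Jordan block, of size $2k$ or $2k+1$, they move all its copies at once and retain the first $k$ vectors of its left and right chains. Their update contains two free matrices, and the new Jordan form depends on them. Two questions remain. What happens if the eigenvalue has several blocks? And what happens if the matrix is Hamiltonian, as for a Hermitian Riccati equation, and has to stay so? In the second question each block carries a sign, and these signs govern the existence of Lagrangian invariant subspaces~\cite{FMX}.

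We answer both questions by necessary and sufficient conditions. The first reduces to Carlson's problem on the Jordan form of a block triangular matrix, which is solved by a theorem of Green and Klein. The answer, Theorem~\ref{thm:unstr}, also shows that the list of Jordan forms in \cite[Theorem~3.2]{CL} is incomplete for every $k\ge2$.

The second question requires a solution of Carlson's problem with sign characteristic, and this is our main contribution (Theorems~\ref{thm:rule} and~\ref{thm:even}). The closest result known to us is due to Shen and Van Peski~\cite{SVP}. They express the number of isotropic submodules of a Hermitian module over an unramified extension of $p$-adic fields through Hall--Littlewood polynomials. In that setting the residue field is finite and the blocks have no signs.

Section~2 collects the facts about biorthogonality and neutral subspaces that we need. Section~3 treats the general shift and Section~4 the structure-preserving one. Section~5 gives the closed criterion for even blocks. Section~6 contains conclusions and open problems.

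\section{Biorthogonality and Neutral Subspaces}

For a partition $\alpha=(\alpha_1\ge\alpha_2\ge\cdots)$, let $|\alpha|$ be the sum of its parts and $\alpha_i'$ the number of parts that are at least $i$. Put $J_\alpha(\lambda)=\bigoplus_jJ_{\alpha_j}(\lambda)$, with upper triangular Jordan blocks. The \emph{type} of a matrix at $\lambda$ is the partition formed by the sizes of its Jordan blocks at $\lambda$. It is empty if $\lambda$ is not an eigenvalue.

Let $\lambda_0$ be an eigenvalue of $A\in\CC^{n\times n}$, with root subspaces
\[
\cG=\ker(A-\lambda_0I)^n,\qquad \cG_*=\ker(A^*-\bar\lambda_0I)^n .
\]
By the principle of biorthogonality, $\cG_*^\perp$ is the sum of the other root subspaces of $A$. Hence $u^*v$ is a nondegenerate pairing of $\cG_*$ and $\cG$.

The known parts of the Jordan chains span an $A$-invariant subspace $\cV_1\subset\cG$ and an $A^*$-invariant subspace $\cU_1\subset\cG_*$. Our only assumption is
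\begin{equation}\label{eq:data}
\cG\cap\cU_1^\perp\subset\cV_1 .
\end{equation}
For basis matrices $V_1$ and $U_1$, it reads $\dim\cV_1+\dim\cU_1-\operatorname{rank}(U_1^*V_1)=\dim\cG$. It holds, for instance, if we know the first half, rounded up, of each chain in a right Jordan basis and in the dual left Jordan basis.

The subspaces $\cV=\cV_1\cap\cU_1^\perp$ and $\cU=\cU_1\cap\cV_1^\perp$ are invariant under $A$ and $A^*$, respectively. Choose basis matrices $V$ and $U$ for them with
\[
AV=VJ_\alpha(\lambda_0),\qquad U^*A=J_\beta(\lambda_0)^\top U^* .
\]
The pairing of $\cU_1/\cU$ and $\cV_1/\cV$ is nondegenerate. We can therefore extend $V$ and $U$ to bases $[V\ X]$ of $\cV_1$ and $[U\ Y]$ of $\cU_1$ such that
\begin{equation}\label{eq:bio}
U^*V=0,\quad U^*X=0,\quad Y^*V=0,\quad Y^*X=I .
\end{equation}
Any of these four matrices may be void.

\begin{Lemma}\label{lem:basis}
Let $W$ be a basis matrix of $\cG_*^\perp$, and write $AW=WA_W$. There is a matrix $Z$ with columns in $\cG$ such that $T=[V\ X\ W\ Z]$ is nonsingular, $Y^*T=[0\ I\ 0\ 0]$, $U^*T=[0\ 0\ 0\ I]$, and
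\[
T^{-1}AT=\bb J_\alpha(\lambda_0)&A_{12}&A_{13}\\0&A_X\oplus A_W&A_{23}\\0&0&J_\beta(\lambda_0)^\top\eb ,
\]
where $A_X-\lambda_0I$ is nilpotent.
\end{Lemma}

\begin{proof}
By nondegeneracy we can choose $Z$ in $\cG$ with $U^*Z=I$ and $Y^*Z=0$. Since $\cV=\cG\cap\cU_1^\perp$ by~\eqref{eq:data}, the matrix $[V\ X\ Z]$ is a basis of $\cG$. The block form follows from the invariance of $\cV$, $\cV_1$ and $\cG_*^\perp$ and from the equation for $U^*A$. \hfill$\Box$
\end{proof}

We turn to indefinite inner products. A \emph{triple} consists of a finite-dimensional complex space $M$, a nondegenerate Hermitian form $[\cdot,\cdot]$, linear in the first argument, and a nilpotent selfadjoint operator $N$. We write $\cL^\op$ for the orthogonal companion of $\cL$, and note that $(\ker N^j)^\op=N^jM$.

By the canonical form \cite[Chapter~5]{GLR}, $M$ is an orthogonal sum of chains $x,Nx,\ldots,N^{m-1}x$ with $[N^{m-1}x,x]=\varepsilon=\pm1$ and $[N^jx,x]=0$ for $j\ne m-1$. The multiset of \emph{blocks} $(m,\varepsilon)$ is the \emph{signed type} of the triple, and determines it up to isomorphism. The numbers of blocks $(m,+)$ and $(m,-)$ are the numbers of positive and negative squares of the form $[N^{m-1}x,y]$ on $\ker N^m$. If $\cL$ is invariant and \emph{neutral}, that is, $\cL\subset\cL^\op$, then $M_\cL:=\cL^\op/\cL$ is again a triple.

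To describe the passage from $M_\cL$ to $M$, we adjoin to every signed type infinitely many empty blocks $(0,+)$ and $(0,-)$, and introduce two \emph{moves}:
\begin{align*}
\text{single move:}&\quad (s,\varepsilon)\longrightarrow(s+2,\varepsilon),\\
\text{double move:}&\quad (s,+),(s,-)\longrightarrow(s+1,+),(s+1,-).
\end{align*}
The old size $s\ge0$ is the \emph{start} of the move, and the new size is its \emph{end}. A \emph{step} is a finite family of moves made simultaneously on disjoint sets of blocks. Moves of these two shapes are familiar from the study of flags fixed by a unipotent element of a classical group~\cite{Spal}.

A neutral subspace $\cI\subset\ker N$ \emph{realizes} a step with $r$ moves if $M$ is an orthogonal sum of invariant subspaces $M_0,M_1,\ldots,M_r$ and $\cI$ has a basis $w_1,\ldots,w_r$ as follows. The summand $M_0$ carries the untouched blocks. If the $l$th move has end $e$, then
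\begin{itemize}
\item[(i)] for a single move, $M_l$ is spanned by one chain of length $e$, which has the sign of the move and a generator $x$ with $w_l=N^{e-1}x$;
\item[(ii)] for a double move, $M_l$ is spanned by two chains of length $e$ with generators $x,y$ such that $w_l=N^{e-1}x$, $[w_l,x]=0$ and $[w_l,y]=1$.
\end{itemize}
We define a linear map $\theta$ from the kernel of $N$ in $M_\cI$ to $\cI$ by $\theta(\xi+\cI)=N\xi$.

\begin{Lemma}\label{lem:step}
Let $M$ be a triple.
\begin{itemize}
\item[(a)] A step realized by $\cI$ leads from the signed type of $M_\cI$ to that of $M$. Moreover, $M_\cI$ has a Jordan basis with the following property. If the $l$th move has start $s\ge1$, then $\theta$ sends the eigenvector of one chain of length $s$ to $w_l$. The eigenvectors of all remaining chains are sent to $0$.
\item[(b)] Every neutral subspace $\cI\subset\ker N$ realizes a step.
\item[(c)] Every step that leads to the signed type of $M$ is realized by some $\cI$.
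\end{itemize}
\end{Lemma}

\begin{proof}
(a) The triple $M_\cI$ is the orthogonal sum of $M_0$ and the spaces $(M_l\cap w_l^\op)/\CC w_l$. In case (i) this quotient is a chain of length $e-2$ generated by $Nx$. Its sign is unchanged, since $[N^{e-3}Nx,Nx]=[N^{e-1}x,x]$ for $e\ge3$.

In case (ii) the form $[N^{e-1}\cdot,\cdot]$ is indefinite on the span of $x,y$, so $M_l$ has the blocks $(e,+),(e,-)$. The quotient consists of two chains of length $e-1$ generated by $x$ and $Ny$. For $e\ge2$ their signs are opposite, since $[N^{e-2}x,Ny]=1$ and $[N^{e-2}Ny,Ny]=0$.

In both cases, if the quotient is nonzero, $\theta$ maps the class of $N^{e-2}x$ to $w_l$. It annihilates the class of $N^{e-1}y$ and the eigenvectors in $M_0$.

(b) We use induction on $\dim\cI$. Let $\cI\neq0$, and let $e$ be maximal with $\cI_e:=\cI\cap N^{e-1}M\ne0$. Suppose first that some $w=N^{e-1}x\in\cI_e$ has $[w,x]\ne0$. Then $e\ge2$, because $\cI$ is neutral. Let $M_1$ be spanned by the chain of $x$.

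Otherwise consider the Hermitian form $(w',N^{e-1}x)\mapsto[w',x]$ on $\cI_e$. It is well defined because $\cI_e$ is orthogonal to $\ker N^{e-1}$, and it vanishes by polarization. Fix $0\ne w=N^{e-1}x\in\cI_e$. The functional $[\cdot,x]$ vanishes on $\cI_e=\cI\cap(\ker N^{e-1})^\op$, so it agrees on $\cI$ with $[\cdot,x_0]$ for some $x_0\in\ker N^{e-1}$. Replacing $x$ by $x-x_0$, we obtain $x\in\cI^\op$. Since $w\notin N^eM$, there is $y\in\ker N^e$ with $[w,y]=1$. Let $M_1$ be spanned by the chains of $x$ and $y$.

In either case the Gram matrix of the spanning vectors is block anti-triangular with nonsingular anti-diagonal blocks. So these vectors are independent and $M_1$ is nondegenerate. The orthogonal projection onto $M_1$ commutes with $N$ and maps $\cI$ into $M_1\cap\ker N$. The image is $\CC w$; in the second case this follows from $x\in\cI^\op$. Thus $\cI=\CC w\oplus(\cI\cap M_1^\op)$, and the induction continues in $M_1^\op$.

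(c) Take a canonical basis of $M$. For a single move use the corresponding chain. For a double move, whose chains have generators $x_+$ and $x_-$, put $x=x_++x_-$ and $y=(x_+-x_-)/2$. \hfill$\Box$
\end{proof}

\section{Eigenvalue with Arbitrary Partial Multiplicities}

From now on $\delta=\lambda_1-\lambda_0\ne0$. The number $\lambda_1$ may already be an eigenvalue of $A$.

\begin{Theorem}\label{thm:shift}
Assume~\eqref{eq:data}, and let $R^*V=I$ and $U^*L=I$. Then
\begin{equation}\label{eq:shift}
\wA:=A+\delta\,(VR^*+XY^*+LU^*)
\end{equation}
satisfies the following.
\begin{itemize}
\item[(a)] Its spectrum arises from that of $A$ by exchanging every copy of $\lambda_0$ for $\lambda_1$.
\item[(b)] $\wA V=VJ_\alpha(\lambda_1)$ and $U^*\wA=J_\beta(\lambda_1)^\top U^*$.
\item[(c)] $\wA$ and $A$ have the same type at every $\lambda\notin\{\lambda_0,\lambda_1\}$.
\end{itemize}
\end{Theorem}

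\begin{proof}
Part (b) is immediate from~\eqref{eq:bio}. In the three-block partition of Lemma~\ref{lem:basis}, write $R^*T=[I\ R_1\ R_2]$, and let $L_1,L_2,I$ be the blocks of $T^{-1}L$. Then
\begin{equation}\label{eq:block}
T^{-1}\wA T=\bb J_\alpha(\lambda_1)&B_1&B_2\\0&A_0&B_3\\0&0&J_\beta(\lambda_1)^\top\eb,\qquad A_0=(A_X+\delta I)\oplus A_W,
\end{equation}
where
\begin{equation}\label{eq:free}
B_1=A_{12}+\delta R_1,\quad B_2=A_{13}+\delta(R_2+L_1),\quad B_3=A_{23}+\delta L_2 .
\end{equation}
This gives (a). For $\lambda\ne\lambda_1$, the root subspace of $\wA$ lies in $\ker U^*$ and is mapped isomorphically, modulo $\cV$, onto that of $A_0$. This gives (c). \hfill$\Box$
\end{proof}

For one block of size $2k$ or $2k+1$, take $k$ or $k+1$ vectors, respectively, of each chain. Then Theorem~\ref{thm:shift} gives Theorems~3.1 and~4.1 of~\cite{CL}. The spectral assertion (a) is also close to the double shift of~\cite{BM}.

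Assumption~\eqref{eq:data} is sharp. Indeed, let a matrix $A+V_1S_1+S_2U_1^*$ leave $\cV_1$ and $\cU_1^\perp$ invariant, as $\wA$ does. It induces the same operator as $A$ on $(\cU_1^\perp+\cV_1)/\cV_1$, and this operator has the eigenvalue $\lambda_0$ if~\eqref{eq:data} fails.

To find the type of $\wA$ at $\lambda_1$ we use the following known result; see \cite{Klein}, \cite[Chapter~II]{Mac} and \cite{Fulton}. Here $c^\nu_{\alpha\beta}$ is the Littlewood--Richardson coefficient, that is, the coefficient of the Schur function $s_\nu$ in $s_\alpha s_\beta$.

\begin{Lemma}\label{lem:GK}{\bf (Green, Klein).}
A nilpotent operator of type $\nu$ has an invariant subspace of type $\alpha$ with quotient of type $\beta$ if and only if $c^\nu_{\alpha\beta}\ne0$.
\end{Lemma}

\begin{Theorem}\label{thm:unstr}
Let $\gamma$ be the type of $A_0$ at $\lambda_1$. There are $R$ and $L$ for which $\wA$ has type $\nu$ at $\lambda_1$ if and only if $s_\nu$ occurs in $s_\alpha s_\gamma s_\beta$.
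\end{Theorem}

\begin{proof}
By~\eqref{eq:block}, the root subspace of $\wA$ at $\lambda_1$ has an invariant flag with successive quotients of types $\alpha,\gamma,\beta$. Conversely, the blocks $B_1,B_2,B_3$ in~\eqref{eq:free} are arbitrary. Taking them to be zero on the part of $A_0$ that belongs to other eigenvalues, we obtain every operator with such a flag. By two applications of Lemma~\ref{lem:GK}, an operator of type $\nu$ has such a flag exactly when $\sum_\mu c^\mu_{\alpha\gamma}c^\nu_{\mu\beta}\ne0$. \hfill$\Box$
\end{proof}

Pieri's rule now gives the answer in the setting of~\cite{CL}.

\begin{Corollary}\label{cor:one}
Let $\alpha=\beta=(k)$. If $\gamma$ is empty, the attainable types are exactly $(2k-j,j)$, $0\le j\le k$. If $\gamma=(1)$, they are exactly $(2k+1-j,j)$, $0\le j\le k$, and $(2k-j,j,1)$, $1\le j\le k$.
\end{Corollary}

The second list agrees with \cite[Theorem~4.2]{CL}. Of the first list, \cite[Theorem~3.2]{CL} admits only $j=0$ and $j=k$. The smallest missing case can be checked by hand.

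\begin{example}
Let $A=J_4(0)$, $\lambda_1=1$, $V=[e_1\ e_2]$, $L=U=[e_4\ e_3]$ and $R=[e_1+e_3\ \ e_2-e_3]$. Then $\wA-I$ maps $e_4\mapsto e_3\mapsto e_1\mapsto0$ and annihilates $e_2-e_3$. Hence $\wA$ is similar to $J_3(1)\oplus J_1(1)$.
\end{example}

\section{Eigenvalue with a Sign Characteristic}

Let $H=H^*$ be nonsingular and let $A$ be \emph{$H$-selfadjoint}, that is, $HA=A^*H$. If $\mathcal H$ is Hamiltonian for the standard skew-symmetric matrix $\mathcal J$, this applies to $A=i\mathcal H$ and $H=i\mathcal J$. For real $\lambda$, the root subspace of $A$ is a triple with $[x,y]=y^*Hx$ and $N=A-\lambda I$. Its signed type records the Jordan form and the sign characteristic at $\lambda$.

Let $\lambda_0$ and $\lambda_1$ be real. Since $\cG_*=H\cG$, right chains provide left chains. We take $\cU_1=H\cV_1$ and continue to assume~\eqref{eq:data}. Then $\cV=\cV_1\cap\cV_1^\op$ is neutral, and we may choose
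\[
U=HV,\qquad Y=HX(X^*HX)^{-1},\qquad \beta=\alpha .
\]

\begin{Theorem}\label{thm:sshift}
If $R^*V=I$ and $L=H^{-1}R$, then the matrix~\eqref{eq:shift} is $H$-selfadjoint and has the properties in Theorem~\ref{thm:shift}. Its signed type at each real $\lambda\notin\{\lambda_0,\lambda_1\}$ is that of $A$.
\end{Theorem}

\begin{proof}
We have $U^*L=V^*R=I$, and
\[
H(\wA-A)=\delta\,\bigl(HVR^*+HX(X^*HX)^{-1}X^*H+RV^*H\bigr)
\]
is Hermitian. Since $\ker U^*=\cV^\op$, the isomorphism in the proof of Theorem~\ref{thm:shift}(c) preserves the form. \hfill$\Box$
\end{proof}

Replacing $Z$ by $Z-\frac12V(Z^*HZ)$ in Lemma~\ref{lem:basis}, we obtain
\begin{equation}\label{eq:gram}
T^*HT=\bb0&0&I\\0&H_0&0\\I&0&0\eb,\qquad H_0=X^*HX\oplus W^*HW .
\end{equation}
A matrix of the form~\eqref{eq:block} is selfadjoint for~\eqref{eq:gram} exactly when
\begin{equation}\label{eq:sym}
B_3=H_0^{-1}B_1^*,\qquad B_2=B_2^* .
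\end{equation}
The choice $L=H^{-1}R$ gives $L_1=R_2^*$. So by~\eqref{eq:free}, all blocks satisfying~\eqref{eq:sym} occur as $R$ varies.

Lemma~\ref{lem:GK} says nothing about which types survive the constraint~\eqref{eq:sym}. We borrow from its proof the idea of passing through the subspaces $N^i\cL$ one at a time. The point is to decide when two consecutive steps fit together. We say that a step $\Sigma'$ \emph{follows} a step $\Sigma$ if the moves of $\Sigma'$ can be assigned to distinct moves of $\Sigma$ so that the start of each is at least the end of its partner.

\begin{Lemma}\label{lem:follow}
Let $\cI\subset M$ realize a step $\Sigma'$, and let $\Sigma$ be a step that leads to the signed type of $M_\cI$. There is a subspace $\cS\subset M_\cI$ which realizes $\Sigma$ and satisfies $\theta(\cS)=\cI$ if and only if $\Sigma'$ follows $\Sigma$.
\end{Lemma}

\begin{proof}
For $h\ge0$ let $F_h=\ker N\cap N^hM_\cI$, taken in $M_\cI$. In any Jordan basis, $F_h$ is spanned by the eigenvectors of the chains longer than $h$. If $\cS$ realizes $\Sigma$, then the definition and Lemma~\ref{lem:step}(a) give
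\begin{align*}
\dim\cS/(\cS\cap F_h)&=\#\{\text{moves of $\Sigma$ with end}\le h\},\\
\dim\cI/\theta(F_h)&=\#\{\text{moves of $\Sigma'$ with start}\le h\}.
\end{align*}
If $\theta(\cS)=\cI$, the second number is at most the first for every $h$. So the $j$th smallest start in $\Sigma'$ is at least the $j$th smallest end in $\Sigma$, and $\Sigma'$ follows $\Sigma$.

Conversely, let $\Sigma'$ follow $\Sigma$. By Lemma~\ref{lem:step}(c), some $\cS_0$ realizes $\Sigma$. Let $w_1,\ldots,w_r$ be the basis of $\cI$ attached to $\Sigma'$, and let $\xi_l\in\cS_0$ be the basis vector attached to the partner of the $l$th move. Let $\cZ$ be the algebra of operators on $M_\cI$ that commute with $N$. For $g\in\cZ$, let $\Delta(g)$ be the determinant of $\theta(g\xi_1),\ldots,\theta(g\xi_r)$ in the basis $w_1,\ldots,w_r$.

The polynomial $\Delta$ is nonzero. To see this, let the $l$th move have start $s$ and let its partner have end $e\le s$. Then $\xi_l=N^{e-1}x_l$, where the $x_l$ generate distinct chains of one Jordan basis. By Lemma~\ref{lem:step}(a) there is $x_l'\in M_\cI$ with $N^sx_l'=0$ and $\theta(N^{s-1}x_l')=w_l$. Send $x_l$ to $N^{s-e}x_l'$, and send the other generators of that Jordan basis to $0$. This defines $g_0\in\cZ$ with $\Delta(g_0)=1$.

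The image of the exponential map of $\cZ$ contains a neighbourhood of the identity. Hence the entire function $B\mapsto\Delta(\exp(iB))$ does not vanish identically on $\cZ$. Since $\cZ$ is closed under adjoints, it is the complexification of the real space of its selfadjoint elements. So the function is nonzero at some selfadjoint $B$. The operator $g=\exp(iB)$ preserves the form and commutes with $N$. Thus $\cS=g\cS_0$ realizes $\Sigma$, and $\theta(\cS)=\cI$. \hfill$\Box$
\end{proof}

We can now state the main result. The equivalence of (b) and (c) holds for all $\alpha,\gamma,\nu$ and makes no reference to the shift.

\begin{Theorem}\label{thm:rule}
Let $\gamma$ be the signed type of $(A_0,H_0)$ at $\lambda_1$. For a signed type $\nu$ the following are equivalent.
\begin{itemize}
\item[(a)] For some $R$, the matrix $\wA$ of Theorem~\ref{thm:sshift} has signed type $\nu$ at $\lambda_1$.
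\item[(b)] A triple $M$ of signed type $\nu$ has an invariant neutral subspace $\cL$ of type $\alpha$ such that $M_\cL$ has signed type $\gamma$.
\item[(c)] There is a sequence of $\alpha_1$ steps from $\gamma$ to $\nu$ in which the $i$th step has $\alpha_i'$ moves and each step after the first follows the preceding one.
\end{itemize}
\end{Theorem}

\begin{proof}
(a)$\Rightarrow$(b). By~\eqref{eq:block} and~\eqref{eq:gram}, we can take $\cL=\cV$ in the root subspace of $\wA$ at $\lambda_1$.

(b)$\Rightarrow$(a). Choose a Jordan basis of $\cL$. Choose vectors in $\cL^\op$ whose classes identify $M_\cL$ with the root subspace of $(A_0,H_0)$ at $\lambda_1$. Their orthogonal companion is nondegenerate of dimension $2|\alpha|$ and contains $\cL$. In it choose a neutral family dual to the basis of $\cL$. In the resulting basis, $N+\lambda_1I$ and the form are given by~\eqref{eq:block}, \eqref{eq:gram} and~\eqref{eq:sym}, with $(A_0,H_0)$ restricted to that root subspace. The other root subspaces of $A_0$ are $H_0$-orthogonal to it, and we extend $B_1$ by zero on them. As noted after~\eqref{eq:sym}, some $R$ produces these blocks.

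(b)$\Rightarrow$(c). Put $\cL_i=N^i\cL$ and $M^i=M_{\cL_i}$, so that $M^0=M_\cL$ and $M^{\alpha_1}=M$. The subspace $\cI_i=\cL_{i-1}/\cL_i$ of $M^i$ is neutral, lies in the kernel of $N$, and has dimension $\alpha_i'$. Also $(M^i)_{\cI_i}=M^{i-1}$. By Lemma~\ref{lem:step}, $\cI_i$ realizes a step $\Sigma_i$ from the signed type of $M^{i-1}$ to that of $M^i$. The map $\theta$ belonging to $\cI_{i+1}$ sends $\cI_i$ onto $\cI_{i+1}$. By Lemma~\ref{lem:follow}, $\Sigma_{i+1}$ follows $\Sigma_i$.

(c)$\Rightarrow$(b). Let $\Sigma_1,\ldots,\Sigma_r$ be the steps, where $r=\alpha_1$. The case $r=0$ is trivial. We construct invariant neutral subspaces $0=\cL_r\subset\cdots\subset\cL_0$ such that $N\cL_{i-1}=\cL_i$ and $\cL_{i-1}/\cL_i$ realizes $\Sigma_i$ in $M_{\cL_i}$.

Lemma~\ref{lem:step}(c) provides $\cL_{r-1}$. Suppose that $\cL_i$ has been constructed, where $1\le i<r$. Apply Lemma~\ref{lem:follow} to $\cI=\cL_i/\cL_{i+1}$ in $M_{\cL_{i+1}}$. It gives $\cS\subset M_{\cL_i}$ which realizes $\Sigma_i$ and satisfies $\theta(\cS)=\cI$. Let $\cL_{i-1}$ be the preimage of $\cS$ in $\cL_i^\op$. It is invariant and neutral, and $N\cL_{i-1}+\cL_{i+1}=\cL_i$. Since $\cL_{i+1}=N\cL_i\subset N\cL_{i-1}$, we have $N\cL_{i-1}=\cL_i$.

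Finally, $\cL=\cL_0$ satisfies $\dim N^{i-1}\cL/N^i\cL=\alpha_i'$, so it has type $\alpha$. By Lemma~\ref{lem:step}(a), $M_\cL$ has signed type $\gamma$. \hfill$\Box$
\end{proof}

\begin{Corollary}\label{cor:sone}
Let $\alpha=(k)$ with $k\ge1$. If $\gamma$ is empty, the attainable signed types are exactly
\[
\{(2k-j,\eta),\,(j,-\eta)\},\qquad 0\le j\le k,\quad \eta=\pm .
\]
If $\gamma=\{(1,\varepsilon)\}$, they are exactly these with $(1,\varepsilon)$ adjoined, and $\{(2k+1,\varepsilon)\}$.
\end{Corollary}

\begin{proof}
Each step is one move. After a single move, the block just moved is the only one large enough to move next. So the sequence consists of $j$ double moves, which produce $(j,+),(j,-)$, and then $k-j$ single moves on one block. This block has size $j$, except that for $j=0$ it may also be the block of $\gamma$. \hfill$\Box$
\end{proof}

In particular, the types $(2k+1-j,j)$ with $2\le j\le k$ in Corollary~\ref{cor:one} are lost when the structure is preserved.

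\section{Eigenvalue with Even Partial Multiplicities}

In this section $\gamma$ is empty. This means that $\lambda_1$ is not an eigenvalue of $A$ and that $\cV$ has half the dimension of $\cG$, as in the even case of~\cite{CL}. We derive a criterion that involves no search through sequences of steps.

We need the solution of Horn's problem by Klyachko~\cite{Kly} and Knutson and Tao~\cite{KT}, in the form given in~\cite{Fulton}. For each $d$ there is a finite set of \emph{Horn triples} $(\mathsf I,\mathsf J,\mathsf K)$ of subsets of $\{1,\ldots,d\}$ with the properties below. The three subsets have a common size $r$, and their elements in increasing order are $i_l$, $j_l$, $k_l$.
\begin{itemize}
\item[(H1)] Weakly decreasing real $d$-tuples $a,b,c$ are the spectra of two Hermitian matrices and their sum if and only if $\sum c_k=\sum a_i+\sum b_j$ and $\sum_{\mathsf K}c_k\le\sum_{\mathsf I}a_i+\sum_{\mathsf J}b_j$ for all Horn triples.
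\item[(H2)] Partitions $a,b,\mu$ with at most $d$ parts are such spectra if and only if $c^\mu_{ab}\ne0$.
\item[(H3)] For a Horn triple and complete flags $E_\bullet,F_\bullet,G_\bullet$ in $\CC^d$, there is an $r$-dimensional subspace which, for every $l$, meets each of $E_{d+1-i_l}$ and $F_{d+1-j_l}$ in dimension at least $r+1-l$ and meets $G_{k_l}$ in dimension at least $l$.
\end{itemize}

Additive inequalities for an off-diagonal block of a Hermitian matrix are given in~\cite{FFLP}. A zero diagonal block yields multiplicative ones.

\begin{Lemma}\label{lem:horn}
Let $B\in\CC^{d\times d}$ be nonsingular and let $S=S^*$. Then
\begin{equation}\label{eq:phi}
\Phi=\bb0&B^*\\B&S\eb
\end{equation}
has eigenvalues $p_1\ge\cdots\ge p_d>0>-q_d\ge\cdots\ge-q_1$. The eigenvalues $\kappa_1\ge\cdots\ge\kappa_d$ of $B^*B$ satisfy $\prod\kappa_k=\prod p_i\prod q_j$ and, for all Horn triples,
\[
\prod_{\mathsf K}\kappa_k\le\prod_{\mathsf I}p_i\prod_{\mathsf J}q_j .
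\]
\end{Lemma}

\begin{proof}
We have $|\det\Phi|=\det B^*B$, and $\CC^d\oplus0$ is neutral for $\Phi$. This gives the inertia and the equality. After a unitary change of basis, $\Phi=P\oplus(-Q)$ with $P,Q>0$. The neutral subspace then consists of the vectors $\xi=(P^{-1/2}x,Q^{-1/2}\Omega x)$ for some unitary $\Omega$, and a further unitary change makes $\Omega=I$. Now
\[
\|\xi\|^2=x^*(P^{-1}+Q^{-1})x,\qquad\|\Phi\xi\|^2=x^*(P+Q)x .
\]
So the $\kappa_k$ are the eigenvalues of the pencil $(P+Q)-\kappa(P^{-1}+Q^{-1})$.

Form $E_\bullet$ and $F_\bullet$ from the eigenvectors of $P$ and $Q$ in increasing order of the eigenvalues. Form $G_\bullet$ from those of the pencil in decreasing order. Let $\cS$ be given by (H3), and denote compression to $\cS$ by a subscript. The Courant--Fischer theorem gives
\[
\det P_\cS\le\prod_{\mathsf I}p_i,\quad \det Q_\cS\le\prod_{\mathsf J}q_j,\quad
\prod_{\mathsf K}\kappa_k\le\frac{\det(P_\cS+Q_\cS)}{\det\bigl((P^{-1})_\cS+(Q^{-1})_\cS\bigr)} .
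\]
Since $(P^{-1})_\cS\ge(P_\cS)^{-1}$, and likewise for $Q$, the last quotient is at most
\[
\frac{\det(P_\cS+Q_\cS)}{\det\bigl((P_\cS)^{-1}+(Q_\cS)^{-1}\bigr)}=\det P_\cS\det Q_\cS .
\]
This proves the inequality. \hfill$\Box$
\end{proof}

We shall use this lemma for matrices of power series. Put $\FF=\mathbb R((t))$, $\EE=\CC((t))$ and $\cO=\CC[[t]]$, with conjugation acting on the coefficients. The field $\FF$ has two orderings, $t>0$ and $t<0$, and an element that is positive in both is a square. Each real closure is a field of real Puiseux series. Its $t$-adic valuation $v$ satisfies $v(x)\ge v(y)$ whenever $0<x\le y$. By Tarski's principle, Lemma~\ref{lem:horn} and the usual eigenvalue inequalities for Hermitian matrices hold over every real closed field.

For a nonsingular matrix $B\in\cO^{d\times d}$, the \emph{type} of $B$ will mean the type of multiplication by $t$ on $\cO^d/B\cO^d$. For a nonsingular Hermitian $\Phi\in\cO^{e\times e}$, define
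\[
M(\Phi)=\cO^e/\Phi\cO^e,\qquad Nx=tx,\qquad[x,y]=\operatorname{Res}_{t=0}\,y^*\Phi^{-1}x .
\]

\begin{Lemma}\label{lem:series}
Partitions and signed types being padded with zeros and empty blocks, the following hold.
\begin{itemize}
\item[(a)] $M(\Phi)$ is a triple. If its blocks are $(m_j,\varepsilon_j)$, then the eigenvalues of $\Phi$ have valuations $m_j$. Their signs are $\varepsilon_j$ for $t>0$ and $(-1)^{m_j}\varepsilon_j$ for $t<0$.
\item[(b)] If $B$ has type $\alpha$, then the eigenvalues of $B^*B$ have valuations $2\alpha_j$.
\end{itemize}
\end{Lemma}

\begin{proof}
Write $\Phi=t^m\Phi_1$ with $\Phi_1(0)\ne0$. After a constant congruence, the first diagonal entry of $\Phi_1$ is a unit of $\mathbb R[[t]]$, and hence a square up to sign. Elimination and induction show that $\Phi$ is congruent over $\cO$ to $\operatorname{diag}(\varepsilon_jt^{m_j})$. Congruence replaces $M(\Phi)$ by an isomorphic object, and the diagonal matrix gives the triple with blocks $(m_j,\varepsilon_j)$.

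The singular values of a matrix that is invertible over $\cO$ have valuation zero. By Ostrowski's theorem, congruence by such a matrix multiplies the ordered eigenvalues by positive factors of valuation zero. This proves (a). Likewise, multiplication by such a matrix does not change the valuations of the singular values, so (b) follows from the Smith form. \hfill$\Box$
\end{proof}

The next lemma is a Hermitian form of the Helton--Vinnikov theorem~\cite{HV}. We need it over $\FF$ itself, since fractional powers of $t$ have no meaning for Jordan blocks. The proof adapts the trace form argument of Hanselka~\cite{Han}, who works over a real closed field. The use of such determinantal representations in Horn's problem is due to Speyer~\cite{Speyer}.

\begin{Lemma}\label{lem:HV}
Let $f\in\FF[z,u]$ have total degree $d$ and be monic of degree $d$ in $u$. Suppose that $f(z_0,\cdot)$ splits over $\mathbb K$ for every real closed field $\mathbb K\supset\FF$ and every $z_0\in\mathbb K$. Then $f=\det(uI-zS-K)$ for some Hermitian $S,K\in\EE^{d\times d}$.
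\end{Lemma}

\begin{proof}
The monic irreducible factors of $f$ inherit the hypotheses, so we may assume that $f$ is irreducible.

A finite extension of $\FF$ is a complete discretely valued field with residue field $\mathbb R$ or $\CC$. It is therefore formally real or contains $\sqrt{-1}$. So a monic irreducible $p\in\FF[z]$ is of one of two kinds. Either it is \emph{real}, meaning that $\FF[z]/(p)$ is formally real, and it stays irreducible over $\EE$. Or $p=q\bar q$ with distinct primes $q,\bar q$ of $\EE[z]$. At a real prime, and at $z=\infty$, the leading terms of a sum of squares cannot cancel. Thus, at these places,
\begin{equation}\label{eq:ord}
\operatorname{ord}\sum_jc_j\bar c_j=2\min_j\operatorname{ord}c_j\qquad(c_j\in\EE(z)).
\end{equation}

We first find a rational representation. The trace form of $\FF(z)[u]/(f)$ over $\FF(z)$ is positive definite in every ordering of $\FF(z)$, because the roots of $f$ are distinct and lie in the real closure. Diagonalize it with entries in $\FF[z]$. Each entry is totally positive, and so is a sum of squares in $\FF(z)$. Hence its real prime factors have even exponents and its leading coefficient is a square. It therefore equals $h\bar h$ for some $h\in\EE[z]$. Thus the Hermitian extension of the form to $\EE(z)$ has an orthonormal basis. In this basis, multiplication by $u$ is a Hermitian matrix $C$ over $\EE(z)$ with characteristic polynomial $f$.

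Next we remove the poles of $C$. The hypothesis on the degrees shows that $\operatorname{tr}C^2=\sum c_{jk}\bar c_{jk}$ is a polynomial of degree at most $2$. By~\eqref{eq:ord}, $C$ has no pole at a real prime. Its poles therefore form finitely many pairs $q\ne\bar q$.

For an $\EE[z]$-lattice $\Gamma\subset\EE(z)^d$, put $\Gamma^\#=\{x: y^*x\in\EE[z]\text{ for all }y\in\Gamma\}$. Let $\Gamma_0=\EE[z]^d$ and $\Gamma_1=\sum_{j=0}^{d-1}C^j\Gamma_0$. The lattice $\Gamma_1$ is $C$-invariant by the Cayley--Hamilton theorem, and so is $\Gamma_1^\#$ because $C=C^*$. Define $\Gamma$ by its localizations. It agrees with $\Gamma_1$ at one prime of each pair of poles, with $\Gamma_1^\#$ at the other, and with $\Gamma_0$ at all remaining primes. Then $\Gamma$ is $C$-invariant. Also $\Gamma^\#=\Gamma$, since the localization of $\Gamma^\#$ at $q$ is the dual of the localization of $\Gamma$ at $\bar q$.

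Choose a column reduced basis matrix of $\Gamma$, that is,
\[
D=\bigl(D_0+O(1/z)\bigr)\operatorname{diag}(z^{e_1},\ldots,z^{e_d}),\qquad\det D_0\ne0,\quad e_j\in\mathbb Z .
\]
By self-duality, $D^*D$ is a polynomial matrix with constant nonzero determinant. Its $j$th diagonal entry has degree $2e_j$, so $e_j\ge0$. Its determinant has degree $2\sum e_j$, so all $e_j$ vanish. Hence $D^*D$ is constant and equals $D_0^*D_0$. Replacing $D$ by $DD_0^{-1}$, we have $D^*D=I$.

Now $D^{-1}CD$ is a Hermitian polynomial matrix with characteristic polynomial $f$. By~\eqref{eq:ord} at $z=\infty$, applied to the trace of its square, it has degree at most one. \hfill$\Box$
\end{proof}

For a signed type $\nu$, let $\nu^+$ and $\nu^-$ be the partitions formed by the sizes of its positive and negative blocks. Let $\tilde\nu$ arise from $\nu$ by reversing the signs of the blocks of odd size. We call $\nu$ \emph{attainable} if it satisfies the conditions of Theorem~\ref{thm:rule}.

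\begin{Theorem}\label{thm:even}
Let $\gamma$ be empty.
\begin{itemize}
\item[(a)] If $\nu$ is attainable, then $c^{2\alpha}_{\nu^+\nu^-}\ne0$ and $c^{2\alpha}_{\tilde\nu^+\tilde\nu^-}\ne0$.
\item[(b)] Let $\nu$ have positive blocks of sizes $2a_1,2a_2,\ldots$ and negative blocks of sizes $2b_1,2b_2,\ldots$. Then $\nu$ is attainable if and only if $c^\alpha_{ab}\ne0$.
\end{itemize}
\end{Theorem}

\begin{proof}
(a) Put $d=|\alpha|$ and $J=J_\alpha(0)$. As in the proof of Theorem~\ref{thm:rule}, a triple of signed type $\nu$ has a basis in which its operator and Gram matrix are
\[
N=\bb J&B_2\\0&J^\top\eb,\qquad G=\bb0&I\\I&0\eb .
\]
The matrix $\Phi=G(tI-N)$ has the form~\eqref{eq:phi} with $B=tI-J$, which has type $\alpha$. The map $x\mapsto Gx$ is a bijection from $\CC^{2d}$ onto $M(\Phi)$ and carries $N$ to multiplication by $t$. It preserves the form, since the residue of $y^*G(tI-N)^{-1}x$ is $y^*Gx$. So $M(\Phi)$ has signed type $\nu$.

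Apply Lemma~\ref{lem:horn} in the real closure with $t>0$, and then apply $-v$ to its conclusions. By Lemma~\ref{lem:series}, the decreasing rearrangements of $-\nu^+$, $-\nu^-$ and $-2\alpha$ satisfy the conditions of (H1). Negating the resulting Hermitian matrices and using (H2), we obtain $c^{2\alpha}_{\nu^+\nu^-}\ne0$. The ordering $t<0$ gives the assertion for $\tilde\nu$.

(b) If $\nu$ is attainable, then $c^{2\alpha}_{2a,2b}\ne0$ by (a), and so $c^\alpha_{ab}\ne0$ by (H2).

Conversely, let $c^\alpha_{ab}\ne0$, and let $d$ be the number of parts of $\alpha$. Apply Lemma~\ref{lem:GK} to $\cO^d/\operatorname{diag}(t^{\alpha_j})\cO^d$. It gives lattices $\cO^d\supset D_1\cO^d\supset D_1D_2\cO^d$ such that $D_1$, $D_2$ and $D_1D_2$ have types $a$, $b$ and $\alpha$. Put
\[
P=D_1^*D_1,\qquad Q=D_2D_2^* .
\]
These matrices are positive definite in both orderings, and $QP$ is similar to $(D_1D_2)^*D_1D_2$. By Lemma~\ref{lem:series}(b), the eigenvalues of $P$, $Q$ and $QP$ are positive and have valuations $2a$, $2b$ and $2\alpha$. Consider
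\begin{align*}
f(z,u)&=\det\bigl(uI-z(P-Q)-QP\bigr)\\
&=\det\bigl((u-z^2)I-(Q+zI)(P-zI)\bigr).
\end{align*}
Taking adjoints reverses the order of the two factors in the last line, which does not change the determinant. So $f\in\FF[z,u]$.

Let $z_0$ lie in a real closed field containing $\FF$. If $z_0\ge0$, then $Q+z_0I$ is positive definite. If $z_0\le0$, then $P-z_0I$ is positive definite. In either case their product is similar to a Hermitian matrix, and $f(z_0,\cdot)$ splits. Lemma~\ref{lem:HV} gives $f=\det(uI-zS-K)$ with $S$ and $K$ Hermitian over $\EE$.

Setting $z=0$ shows that $K$ has the eigenvalues of $QP$. Thus $K$ is positive definite in both orderings, and diagonalization by congruence gives $K=BB^*$ with $B\in\EE^{d\times d}$. The terms of $f$ of total degree $d$ show that $S$ has the eigenvalues of $P-Q$. Hence $\operatorname{tr}BB^*$ and $\operatorname{tr}SS^*$ lie in $\cO$. Leading terms cannot cancel in these sums, so $B$ and $S$ have entries in $\cO$. By Lemma~\ref{lem:series}(b), $B$ has type $\alpha$.

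Form $\Phi$ from $B$ and $S$ as in~\eqref{eq:phi}. Then
\[
\det(zI-\Phi)=\det(z^2I-zS-K)=f(z,z^2)=\det(zI-P)\det(zI+Q).
\]
By Lemma~\ref{lem:series}(a), $M(\Phi)$ has signed type $\nu$.

Let $\cL$ be the image of $0\oplus\cO^d$ in $M(\Phi)$. It is invariant, and it is neutral because the lower right block of $\Phi^{-1}$ is zero. Since $(0\oplus\cO^d)\cap\Phi\cO^{2d}=0\oplus B\cO^d$, it has type $\alpha$. Finally, $\dim M(\Phi)=2|\alpha|$, so $\cL^\op=\cL$. This is condition (b) of Theorem~\ref{thm:rule}. \hfill$\Box$
\end{proof}

\begin{example}
Let $A=J_6(0)\oplus J_2(0)$, and let $H$ be the direct sum of the reversal matrices of orders $6$ and $2$. Take $\lambda_1=1$ and $V_1=V=[e_1\ e_2\ e_3\ e_7]$, so that $\alpha=(3,1)$.
\begin{itemize}
\item[(a)] We have $c^{(3,1)}_{(2,1),(1)}=c^{(3,1)}_{(2),(1,1)}=1$ and $c^{(3,1)}_{(2,1,1),\emptyset}=0$. So a structure-preserving shift can produce blocks of sizes $4,2,2$ with prescribed signs exactly when the three signs are not all equal.
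\item[(b)] Since $c^{(4,3,1)}_{(3,1),(3,1)}=2$, an unstructured shift can produce blocks of sizes $4,3,1$. No shift in Theorem~\ref{thm:sshift} can, whatever the signs. Indeed, the blocks of sizes $4$ and $3$ have equal signs in $\nu$ or in $\tilde\nu$. The diagram $(4,3)$ is not contained in $2\alpha=(6,2)$, so one coefficient in Theorem~\ref{thm:even}(a) vanishes.
\end{itemize}
\end{example}

\section{Conclusions and Open Problems}

An eigenvalue with any Jordan structure can be moved completely as soon as the known left and right chains satisfy~\eqref{eq:data}. Theorem~\ref{thm:unstr} gives all resulting Jordan forms. For selfadjoint and complex Hamiltonian matrices, Theorem~\ref{thm:rule} gives all resulting Jordan forms together with their signs. In the setting of Theorem~\ref{thm:even}(b), attainability is decided by Horn's linear inequalities.

Three problems are left open. When blocks of odd size occur, Theorem~\ref{thm:rule} decides each instance, but we have no equivalent description by linear inequalities. For real matrices and real updates, the complexification argument in Lemma~\ref{lem:follow} would have to be replaced. Finally, our results assume exact Jordan chains, and it would be useful to know which choice of $R$ is least sensitive to errors in them.

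\end{document}
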